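\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mF}{\mathbb{F}}
\newcommand{\mV}{\mathbb{V}}
\newcommand{\Eo}{\mathbb{E}^{\circ}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\km}{\mathrm{m}}
\newcommand{\kc}{\mathrm{c}}
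\newcommand{\ki}{\mathrm{i}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{\bf A rank condition in place of domination for mean-field anticipated forward-backward delayed systems with common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study monotone Lipschitz forward-backward stochastic systems with means, conditional means given a common noise, a delay, an anticipation, and couplings in the initial path. The domination-monotonicity conditions require the dependence of the forward equation on the backward unknowns to be bounded by the dissipation in the monotonicity inequality. We allow an additional, undominated dependence of arbitrary size. Constant matrices $R$ record which combinations of the backward unknowns are dissipated, and constant matrices $S$ record which enter undominated. The diffusion must still be dominated asymptotically at the terminal time. We prove that all systems of this type, with coefficients that may be nonlocal operators, are well posed if and only if $S$ vanishes on subspaces computed from $R$ by a finite recursion. The recursion distinguishes the two noises and has one stage for each delay period. A recent well-posedness theorem of H.~Wu follows from the case $S=0$. We apply the result to convex control problems with large mean-field and delay terms, and to a class of games with degenerate control weights.
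\end{abstract}

\noindent\textbf{Keywords:} Forward-backward systems; Anticipated; Delayed; Common noise; Domination-monotonicity; Rank condition.

\section{Introduction}

Fix a horizon $T>0$ and a delay $\theta>0$. Let $B^0$ (the common noise) and $B^1$ (the idiosyncratic noise) be independent $d$-dimensional Brownian motions, and put $B=(B^0,B^1)$. The augmented filtrations of $B$ and $B^0$ are $\mF=(\sF_t)$ and $(\sF^0_t)$. We write $\mE_t=\mE[\,\cdot\,|\sF_t]$ and $\Eo=\mE[\,\cdot\,|\sF^0_T]$. For an adapted process, $\Eo x(t)=\mE[x(t)|\sF^0_t]$.

The adjoint equation of a controlled delay equation is an anticipated backward equation \cite{PY}, and a common noise turns population averages into conditional means \cite{CD}. Control problems with both features, in which the initial path is also chosen, led Wu \cite{Wu} to the following system. We stack his two components into one $\mR^n$-valued state, and let $z=(z^0,z^1)$ take values in $\mR^{n\times 2d}$. With
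\[
\mathfrak U(t)=\big(\mE x(t),\mE y(t),\Eo x(t),\Eo y(t),x(t-\theta),\mE_t y(t+\theta),x(t),y(t),z(t)\big),
\]
the system is
\begin{equation}\tag{$\pi$}\label{pi}
\begin{cases}
\dif x(t)=b(t,\mathfrak U(t))\,\dif t+\sigma(t,\mathfrak U(t))\,\dif B(t), & t\in[0,T],\\
\dif y(t)=f(t,\mathfrak U(t))\,\dif t+z(t)\,\dif B(t), & t\in[0,T],\\
x(0)=\Psi(y(0)),\quad x(t)=\ddot\Psi(t,\mE y(t+\theta)), & t\in[-\theta,0),\\
y(T)=\Phi(x(T)),\quad y(t)=\eta(t), & t\in(T,T+\theta].
\end{cases}
\end{equation}
For two triples $(x,y,z)$, let hats denote differences. Their \emph{dissipation} is
\begin{equation}\label{diss}
\cD=\mE\ip{\hat\Phi}{\hat x(T)}-\ip{\hat\Psi}{\hat y(0)}
-\mE\int_0^T\big(\ip{\hat f}{\hat x}+\ip{\hat b}{\hat y}+\ip{\hat\sigma}{\hat z}\big)\dif t .
\end{equation}

Monotone systems, those with $\cD\ge0$, are usually solved by the method of continuity of Hu and Peng \cite{HP} and Peng and Wu \cite{PW}. Monotonicity alone is not enough, and Yu \cite{Yu} supplemented it with a domination condition. His framework was extended to mean-field equations by Tian and Yu \cite{TY}, and to equations with delay, anticipation and jumps by Xu, Tang and Meng \cite{XTM}. Nonlinear versions are the $\beta$-monotonicity of Bensoussan, Huang, Tang and Yam \cite{BHTY} and the adjoint functions of Liu, Niu, Wang and Yu \cite{LNWY}. Using adjoint functions, Wu \cite[Theorem 4.3]{Wu} obtained unique solvability of \eqref{pi} when the nonlocal terms and the couplings between the components are small. Chen and Shi \cite{CS} have since used adjoint functions for graphon systems with common noise.

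Apart from terms that must be small, each of these domination conditions implies
\begin{equation}\label{dom}
|\hat\Psi|^2+\mE\int_0^T\big(|\hat b|^2+|\hat\sigma|^2\big)\dif t
\le C\Big(\cD+\mE\int_0^T|\hat x|^2\dif t\Big),
\end{equation}
or its mirror image, in which the forward and backward equations exchange roles. Inequality \eqref{dom} ignores the relation between $y$ and $z$. If $y$ is confined to a subspace, then so are the columns of $z$, and so is the anticipated term one period earlier. The dissipation may then confine $y$ to a smaller subspace, and the argument can be repeated. Domination should be needed only in the directions that survive this process.

We prove that this is exactly the case. Suppose that $\cD$ controls the combinations of the backward unknowns given by constant matrices $R$. Suppose also that a time-local form of \eqref{dom} holds after the combinations given by constant matrices $S$ are added on the right. Section \ref{s3} states these assumptions, together with a condition on $\sigma$ as $t\to T$, and computes the surviving subspaces from $R$. The \emph{rank condition} says that $S$ vanishes on them. The contributions are as follows.

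\begin{itemize}
\item Every Lipschitz system satisfying these assumptions is well posed if and only if the rank condition holds (Theorem \ref{main}). The coefficients may be nonlinear, random and nonlocal, and no constant has to be small. The horizons for which the rank condition holds are either all $T$, or the $T\le j\theta$ for an integer $0\le j\le 3n$.

\item The case $S=0$ gives Wu's theorem (Corollary \ref{cWu}). At the other extreme, suppose that $\cD$ controls $\hat y$. Then \eqref{pi} needs no domination of $\Psi$, $\ddot\Psi$ or $b$, and none of $\sigma$ except in $z$ as $t\to T$ (Corollary \ref{cy}). Example \ref{e1} satisfies neither \eqref{dom} nor its mirror image.

\item For $T>\theta$ and a single forward coupling built from constant monotone matrices, we characterize well-posedness against all causal linear state dynamics and all monotone Lipschitz backward couplings (Theorem \ref{lin}). Moving a term from the common to the idiosyncratic noise can change the answer (Example \ref{e2}).

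\item We remove the smallness assumptions from the two control problems of \cite{Wu} when $T\ge\theta$, apart from one degenerate parameter value (Section \ref{s5}). We also solve a class of games in which a player's control may carry no quadratic penalty (Section \ref{s6}).
\end{itemize}

Our necessity statements concern systems with operator coefficients, and the counterexamples use nonlocal couplings. For the narrower form \eqref{pi} we claim only sufficiency. We do not treat jumps, graphons or the mirror image of \eqref{dom}.

The inner loop of our recursion is the invariant subspace algorithm of geometric control \cite{Wo}. Its stochastic form was used for approximate controllability by Buckdahn, Quincampoix and Tessitore \cite{BQT}; see Goreac \cite{Go} for mean-field systems. Testing a system against all monotone couplings is the viewpoint of converse passivity theorems \cite{KS}. Operator coefficients appear in stochastic control in \cite{WYY}.

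\section{Notations}

Norms and inner products of matrices are the Frobenius ones. For a Euclidean space $E$, let $L^2_\mF(E)$ be the space of square integrable progressive $E$-valued processes on $[0,T]$. A map $F$ on a Hilbert space is \emph{monotone} if $\ip{F(v)-F(\bar v)}{v-\bar v}\ge0$ for all $v,\bar v$. The constant $C$ may change from line to line.

\medskip\noindent\textbf{1) Forward and backward processes.} Define the Hilbert spaces
\[
\cU=\mR^n\times L^2_\mF(\mR^n)\times L^2_\mF(\mR^{n\times2d}),\qquad
\cX=L^2_\mF(\mR^n)\times L^2(\sF_T;\mR^n).
\]
For $u=(u_0,u_b,u_\sigma)\in\cU$, put $\|u\|_t^2=|u_0|^2+\mE\int_0^t(|u_b|^2+|u_\sigma|^2)\dif s$ and
\[
\Lambda u=(x,x(T))\in\cX,\qquad x(t)=u_0+\int_0^tu_b\,\dif s+\int_0^tu_\sigma\,\dif B .
\]
By martingale representation and It\^o's formula, the adjoint of $\Lambda$ at $q=(q_f,q_T)\in\cX$ is
\[
\Lambda^*q=(y(0),y,z)\in\cU,\qquad y(t)=q_T+\int_t^Tq_f\,\dif s-\int_t^Tz\,\dif B .
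\]
We use the standard bounds
\begin{equation}\label{std}
\mE|x(t)|^2\le(2+T)\|u\|_t^2,\qquad
\mE\sup_t|x|^2\le C\|u\|^2,\qquad
\mE\sup_t|y|^2+\|z\|^2\le C\|q\|^2 .
\end{equation}
An It\^o process determines its drift and diffusion. Hence $\Lambda$ and $\Lambda^*$ are injective, and both have dense range.

\medskip\noindent\textbf{2) Mean, common and idiosyncratic parts.} Let $\cK=\{\km,\kc,\ki\}$ and
\[
P_\km=\mE,\qquad P_\kc=\Eo-\mE,\qquad P_\ki=I-\Eo .
\]
These are mutually orthogonal projections of $L^2(\sF_T)$, and they commute with each $\mE_t$ (Lemma \ref{A1}). We write $y_k=P_ky$ and $z_k=P_kz$. For each $t>0$, the range of $P_k$ contains a nonzero $\sF_t$-measurable scalar, namely $1$, $B^0_1(t)$ or $B^1_1(t)$.

Let $\mV=\mR^n\times\mR^n\times\mR^{n\times2d}$, with elements $(y,a,z)$. For $p=(y_0,y,z)\in\cU$, define the $\mV$-valued processes
\[
\Theta p(t)=\big(y(t),\,1_{\{t\le T-\theta\}}\mE_ty(t+\theta),\,z(t)\big),\qquad \Theta_kp=P_k\Theta p .
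\]
A \emph{family} $R$ consists of a constant matrix $R_0$ acting on $\mR^n$ and constant matrices $R_k$, $k\in\cK$, acting on $\mV$. The numbers of rows are arbitrary. Put
\[
|p|_{R,t}^2=|R_0y_0|^2+\sum_{k\in\cK}\mE\int_0^t|R_k\Theta_kp|^2\dif s .
\]
Any combination of $\Theta p$, $\mE y$ and $\Eo y$ with constant matrix coefficients equals $\sum_kR_k\Theta_kp$ for some family. By orthogonality, its squared $L^2$ norm has the form above.

\medskip\noindent\textbf{3) The system.} Given maps $\cB=(\Psi,b,\sigma):\cX\times\cU\to\cU$ and $\cG=(-f,\Phi):\cX\times\cU\to\cX$, and data $(e,r)\in\cU\times\cX$, consider
\begin{equation}\tag{$\Pi$}\label{Pi}
u=\cB(X,p)+e,\qquad q=\cG(X,p)+r,\qquad X=\Lambda u,\qquad p=\Lambda^*q .
\end{equation}
We call \eqref{Pi} \emph{well posed} if it has exactly one solution $(u,q)$ for all data, and there is a constant $K$ such that any two solutions satisfy
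\begin{equation}\label{est}
\|(\hat u,\hat q)\|\le K\|(\hat e,\hat r)\| .
\end{equation}
By \eqref{std}, this also bounds $\mE\sup|\hat x|^2+\mE\sup|\hat y|^2+\|\hat z\|^2$. It gives stability in the coefficients too, since a change of coefficients along a solution is a change of data.

The dissipation \eqref{diss} is $\cD=\ip{\hat\cG}{\hat X}-\ip{\hat\cB}{\hat p}$. Since $\ip{\hat q}{\hat X}=\ip{\hat p}{\hat u}$, two solutions satisfy
\begin{equation}\label{energy}
\cD=\ip{\hat e}{\hat p}-\ip{\hat r}{\hat X}.
\end{equation}

By a \emph{Lipschitz system} \eqref{pi} we mean the following. The maps $b,\sigma,f$ are progressive, $\Phi$ is $\sF_T$-measurable, and $\Psi,\ddot\Psi$ are deterministic and measurable. All are uniformly Lipschitz and square integrable at the origin, and $\eta$ is square integrable. Substitute $x(t-\theta)=\ddot\Psi(t-\theta,\mE y(t))$ for $t<\theta$, and $y(t+\theta)=\eta(t+\theta)$ for $t>T-\theta$. Then \eqref{pi} becomes \eqref{Pi} with zero data.

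\section{Assumptions}\label{s3}

Fix two families $R,S$, a constant $L\ge1$, and a function $\varpi:(0,T]\to[0,\infty)$ with $\varpi(0+)=0$. The inequalities below are required for all $t\in[0,T]$, all $h\in(0,T]$, and any two arguments $(X,p)=(\Lambda u,\Lambda^*q)$ and $(\bar X,\bar p)=(\Lambda\bar u,\Lambda^*\bar q)$.

\medskip\noindent\textbf{Assumption 1} (Lipschitz conditions). The maps $\cB,\cG$ are continuous, and
\begin{itemize}
\item[(i)] $\|\hat\cB\|^2+\|\hat\cG\|^2\le L(\|\hat X\|^2+\|\hat p\|^2)$;
\item[(ii)] $\mE|\hat\Phi|^2+\mE\int_t^T|\hat f|^2\dif s\le L\big(\|\hat X\|^2+\mE\int_t^T(|\hat y|^2+|\hat z|^2)\dif s\big)$.
\end{itemize}

\noindent\textbf{Assumption 2.}
\begin{itemize}
\item[(i)] (Monotonicity) $|\hat p|_{R,T}^2\le L\cD$.
\item[(ii)] (Domination up to $S$) $\|\hat\cB\|_t^2\le L\big(\cD+\mE\int_0^t|\hat x|^2\dif s+|\hat p|_{S,t}^2\big)$.
\item[(iii)] (Terminal condition) $\mE\int_{T-h}^T|\hat\sigma|^2\dif s\le L(\cD+\|\hat x\|^2)+\varpi(h)\|(\hat u,\hat q)\|^2$.
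\end{itemize}
If $R=S=0$, then (i) is plain monotonicity, (ii) is the time-local form of \eqref{dom}, and (iii) follows from (ii). The full dissipation appears in (ii). Terms dominated through nonlinear, random or time-dependent adjoint functions therefore need no entry in $S$.

\medskip
We now define the surviving subspaces. Let $\bY=(Y_k)_{k\in\cK}$ and $\bA=(A_k)_{k\in\cK}$ be triples of subspaces of $\mR^n$. Write $Y^d$ for the $n\times d$ matrices with all columns in $Y$, and put
\begin{gather*}
Z_\km(\bY)=Z_\kc(\bY)=Y_\kc^d\times Y_\ki^d,\qquad Z_\ki(\bY)=Y_\ki^d\times Y_\ki^d,\\
V_k(\bA,\bY)=\{(y,a,z)\in\ker R_k:\ a\in A_k,\ z\in Z_k(\bY)\}.
\end{gather*}
Let $\pr(y,a,z)=y$. For fixed $\bA$, start from $\bY=(\mR^n,\mR^n,\mR^n)$ and iterate
\begin{equation}\label{inner}
\bY\longmapsto\big(\pr V_k(\bA,\bY)\big)_{k\in\cK}.
\end{equation}
This map preserves inclusions in both $\bA$ and $\bY$. So the iterates decrease and reach a fixed point $\Xi(\bA)$ within $3n$ steps, and $\Xi$ preserves inclusions. Define
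\[
\bY^{0}=(0,0,0),\qquad \bY^{j}=\Xi(\bY^{j-1}),\qquad V_{k,j}=V_k(\bY^{j-1},\bY^{j})\quad(j\ge1),
\]
and denote the entries of $\bY^j$ by $Y_{k,j}$. Then $\pr V_{k,j}=Y_{k,j}$. The spaces $Y_{k,j}$ and $V_{k,j}$ increase with $j$ and are constant for $j\ge3n+1$. From now on, $N=\lceil T/\theta\rceil$.

\medskip\noindent\textbf{Assumption 3} (Rank condition).
\[
S_k=0\ \text{ on }V_{k,N}\quad(k\in\cK),\qquad S_0=0\ \text{ on }Y_{\km,N}\cap\ker R_0 .
\]

For System \eqref{pi}, the next lemma reduces Assumption 2(iii) to a pointwise condition. That condition restricts $\sigma$ only in the limit $t\to T$.

\begin{lem}\label{lpi}
A Lipschitz system \eqref{pi} satisfies Assumption 1, and it satisfies Assumption 2(ii) when all matrices of $S$ are identities. Suppose also that it is monotone and that, with the other arguments of $\sigma$ held fixed,
\begin{equation}\label{term}
|\sigma(t,z)-\sigma(t,\bar z)|^2\le-L_0\ip{\sigma(t,z)-\sigma(t,\bar z)}{z-\bar z}+\varpi_0(T-t)|z-\bar z|^2,
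\end{equation}
where $L_0\ge0$ and $\varpi_0$ is nondecreasing with $\varpi_0(0+)=0$. Then Assumption 2(iii) holds for suitable $L$ and $\varpi$.
\end{lem}

\begin{proof}
The first sentence follows from Jensen's inequality and the bound $|\hat x(t-\theta)|\le C|\mE\hat y(t)|$ for $t<\theta$.

For the rest, let $w,\bar w$ be the two arguments, $\rho=\|(\hat u,\hat q)\|$ and $I=(T-h,T]$. Obtain $w'$ from $w$ by replacing $z$ with $\bar z$ on $I$. By density, monotonicity holds on all of $\cX\times\cU$, so $\cD(w',\bar w)\ge0$. The coefficients at $w$ and $w'$ differ only on $I$.

By \eqref{std}, the increment of each entry of $\mathfrak U$ other than $z$ has norm at most $C\sqrt h\rho$ in $L^2(I\times\Omega)$. So does $\sigma(w')-\sigma(\bar w)$. Therefore
\[
\cD(w,\bar w)\ge\cD(w,\bar w)-\cD(w',\bar w)\ge-\mE\int_I\ip{\sigma(w)-\sigma(w')}{\hat z}\dif t-C\sqrt h\rho^2 .
\]
With \eqref{term}, this gives $\mE\int_I|\hat\sigma|^2\dif t\le2L_0\cD+C(\sqrt h+\varpi_0(h))\rho^2$.
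\end{proof}

\section{Well-posedness}

\subsection{Prior estimates}

The first lemma does the work usually done by domination.

\begin{lem}\label{obs}
Let Assumption 3 hold. Let $(q_\nu)$ be bounded in $\cX$ and $p_\nu=\Lambda^*q_\nu$. If $|p_\nu|_{R,T}\to0$, then $|p_\nu|_{S,t}\to0$ for every $t<T$.
\end{lem}

\begin{proof}
We omit the index $\nu$. Let $J_j=((T-j\theta)^+,T]$. Say that a sequence of processes \emph{approaches} a subspace on $J_j$ if its distance from the subspace tends to zero in $L^2((J_j\cap[0,T-h])\times\Omega)$ for every $h>0$. We use two facts.

First, a sequence that approaches finitely many subspaces approaches their intersection. Indeed, the sum of the distances and the distance from the intersection are two norms on the same finite-dimensional quotient.

Second, if $y_k$ approaches a subspace on $J_j$, then the distance tends to zero in $L^2(J_j\times\Omega)$. This is because $\sup_t\mE|y_k(t)|^2$ is bounded.

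We prove by induction on $j=1,\dots,N$ that $\Theta_kp$ approaches $V_{k,j}$ on $J_j$ for each $k$. This implies that $y_k$ approaches $Y_{k,j}$ there. Write $\Theta_kp=(y_k,a_k,z_k)$. By hypothesis, it approaches $\ker R_k$.

For $t\in J_j$, either $a_k(t)=0$, or $a_k(t)=\mE_ty_k(t+\theta)$ with $t+\theta\in J_{j-1}$. When $j=1$, only the first case occurs. By the induction hypothesis and Jensen's inequality, $a_k$ approaches $Y_{k,j-1}$ on $J_j$.

Suppose now that $y_k$ approaches $Y_k$ on $J_j$ for each $k$, for some triple $\bY$. Let $Q_k$ be the orthogonal projection onto $Y_k^\perp$. By Lemma \ref{A1}, the processes $Q_\kc y_\kc$ and $Q_\ki y_\ki$ have drifts bounded in $L^2$, and their diffusions are
\[
\big(Q_\kc(z^0_\km+z^0_\kc),\,0\big)\qquad\text{and}\qquad\big(Q_\ki z^0_\ki,\,Q_\ki z^1\big).
\]
Both processes tend to zero in $L^2(J_j\times\Omega)$. By Lemma \ref{A2}, both diffusions approach $0$ on $J_j$. Applying the projections $P_k$, we find that $z_k$ approaches $Z_k(\bY)$ for each $k$. Hence $\Theta_kp$ approaches $V_k(\bY^{j-1},\bY)$, and $y_k$ approaches $\pr V_k(\bY^{j-1},\bY)$.

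The supposition is trivially true for $\bY=(\mR^n,\mR^n,\mR^n)$. It therefore holds for every iterate of \eqref{inner} with $\bA=\bY^{j-1}$, and so for $\bY^j$. One more application shows that $\Theta_kp$ approaches $V_{k,j}$. This completes the induction.

Since $J_N=(0,T]$ and $S_k$ vanishes on $V_{k,N}$, the integrals in $|p|^2_{S,t}$ tend to zero for $t<T$. Finally, apply Lemma \ref{A2} at time $0$ to the component of $y_\km$ orthogonal to $Y_{\km,N}$. It shows that the distance of $y(0)=y_\km(0)$ from $Y_{\km,N}$ tends to zero. Also $R_0y(0)\to0$. Hence $S_0y(0)\to0$.
\end{proof}

\begin{lem}\label{prior}
Under Assumptions 1--3, any two solutions of \eqref{Pi} satisfy \eqref{est}, with $K$ depending only on $T,\theta,R,S,L$ and $\varpi$.
\end{lem}

\begin{proof}
Suppose not. Then there is a sequence of systems with the same $L$ and $\varpi$, each with two solutions, such that $\rho=\|(\hat u,\hat q)\|>0$ and $\|(\hat e,\hat r)\|=o(\rho)$. By \eqref{energy}, $\cD=o(\rho^2)$.

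Fix $h\in(0,T)$. By Assumption 2(i), Lemma \ref{obs} applies to $\hat q/\rho$ and gives $|\hat p|_{S,T-h}=o(\rho)$. Assumption 2(ii) and \eqref{std} then give, uniformly in $t\le T-h$,
\[
\|\hat u\|_t^2\le2L(2+T)\int_0^t\|\hat u\|_s^2\,\dif s+o(\rho^2).
\]
By Gronwall's inequality, $\|\hat u\|_{T-h}=o(\rho)$. It follows that $\|\hat x\|^2\le o(\rho^2)+(2+T)h\rho^2$. Since $h$ is arbitrary, $\|\hat x\|=o(\rho)$.

Next,
\[
\hat x(T)=\hat x(T-h)+\int_{T-h}^T\hat u_b\,\dif t+\int_{T-h}^T(\hat\sigma+\hat e_\sigma)\,\dif B .
\]
Assumption 2(iii) gives $\mE|\hat x(T)|^2\le o(\rho^2)+(3h+6\varpi(h))\rho^2$. Again $h$ is arbitrary, so $\|\hat X\|=o(\rho)$.

Lemma \ref{A3} now gives $\|\hat q\|=o(\rho)$, and Assumption 1(i) gives $\|\hat u\|=o(\rho)$. This contradicts the definition of $\rho$.
\end{proof}

\subsection{Method of continuity}

\begin{lem}\label{cont}
Under Assumptions 1--3, System \eqref{Pi} has a solution for all data.
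\end{lem}

\begin{proof}
The map $\mathcal M(u,q)=(\cB,\cG)(\Lambda u,\Lambda^*q)$ is Lipschitz on $\cU\times\cX$ with constant $\lambda=\sqrt L\|\Lambda\|$. We show that $\mathcal T_\alpha=I-\alpha\mathcal M$ is bijective for $\alpha=1$. By the contraction principle, it is bijective for $\alpha_0=\min\{1,1/(2\lambda)\}$.

For $\alpha\in[\alpha_0,1]$, the coefficients $(\alpha\cB,\alpha\cG)$ have dissipation $\alpha\cD$. They satisfy Assumptions 1 and 2 with $L/\alpha_0$ in place of $L$. So Lemma \ref{prior} gives one constant $K'$ for all these $\alpha$.

If $\mathcal T_\alpha$ is bijective, its inverse is therefore $K'$-Lipschitz. The equation $\mathcal T_{\alpha+\delta}(v)=(e,r)$ is equivalent to
\[
v=\mathcal T_\alpha^{-1}\big((e,r)+\delta\mathcal M(v)\big).
\]
The right side is a contraction in $v$ for $0\le\delta\le1/(2K'\lambda)$. Finitely many such steps reach $\alpha=1$.
\end{proof}

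\subsection{Processes without dissipation}

The next lemma shows that the recursion misses no constraint. Every surviving direction is reached by an actual backward process.

\begin{lem}\label{real}
Choose $\delta\in(0,\theta/2)$ with $t_0:=(N-1)\theta+\delta<T$. Let $k\in\cK$, $v\in V_{k,N}$ and $v_0\in Y_{\km,N}$. There is $p=(y(0),y,z)$ in the range of $\Lambda^*$ such that:
\begin{itemize}
\item[(a)] $y(0)=v_0$, and $(y,z)=0$ on $[t_0,T]$;
\item[(b)] $\Theta_lp\in V_{l,N}$ almost everywhere, for each $l\in\cK$;
\item[(c)] if $E$ is a matrix with $Ev\ne0$, then $E\Theta_kp$ is nonzero in $L^2((0,\delta)\times\Omega)$.
\end{itemize}
\end{lem}

\begin{proof}
Since $\pr V_{l,j}=Y_{l,j}$, there are linear maps $A_{l,j}:Y_{l,j}\to Y_{l,j-1}$ and $G_{l,j}:Y_{l,j}\to Z_l(\bY^j)$ such that
\[
(y,A_{l,j}y,G_{l,j}y)\in V_{l,j}\qquad\text{for all } y\in Y_{l,j}.
\]
We construct the process on the disjoint windows $W_0=[0,\delta]$ and $W_i=[i\theta-\delta,i\theta+\delta]$, $1\le i\le N-1$. Window $W_i$ uses level $j=N-i$.

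\emph{Step 1: one window.} For each $l$, take a square integrable initial value and drift $\beta_l$ with values in $Y_{l,j}$, and a square integrable process $\gamma_l$ with values in $Z_l(\bY^j)$. Assume that all three are adapted and lie in the range of $P_l$. Put $z_l=G_{l,j}y_l+\gamma_l$ and solve, in this order,
\begin{equation}\label{block}
\begin{aligned}
\dif y_\km&=\beta_\km\dif t,\\
\dif y_\kc&=\beta_\kc\dif t+(z_\km^0+z_\kc^0)\dif B^0,\\
\dif y_\ki&=\beta_\ki\dif t+z_\ki^0\dif B^0+(z_\km^1+z_\kc^1+z_\ki^1)\dif B^1 .
\end{aligned}
\end{equation}
By the definition of $Z_l$, these are linear equations in $Y_{\km,j}$, $Y_{\kc,j}$ and $Y_{\ki,j}$.

The process $y_\km$ is deterministic. The process $y_\kc$ is adapted to $B^0$ and has mean zero. By Lemma \ref{A1}, $\Eo y_\ki$ solves a homogeneous linear equation with zero initial value, so it vanishes. Thus $y_l$ and $z_l$ lie in the range of $P_l$. Their sums $y$ and $z$ satisfy $\dif y=\sum_l\beta_l\,\dif t+z\,\dif B$.

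\emph{Step 2: the first window.} Write $v=(v_y,A_{k,N}v_y,G_{k,N}v_y)+(0,a',z')$. Both summands belong to $V_{k,N}$. Take a nonzero $\sF_{\delta/4}$-measurable scalar $\xi$ in the range of $P_k$, and put $\alpha(t)=\xi(t-\delta/4)^+$. Apply Step 1 on $W_0$ with initial values $(v_0,0,0)$ and
\[
\beta_l=1_{\{l=k\}}\dot\alpha\,v_y,\qquad\gamma_l=1_{\{l=k\}}\alpha z'.
\]
Define $a_l=A_{l,N}y_l+1_{\{l=k\}}\alpha a'$. Then $(y_l,a_l,z_l)\in V_{l,N}$. Moreover, $(y_k,a_k,z_k)$ is an It\^o process with drift $\dot\alpha v$.

\emph{Step 3: the later windows.} Let $i<N-1$, and suppose that $y_l,a_l,z_l$ have been built on $W_i$. The process $a_l$ is an It\^o process. Both $a_l$ and its drift $\mu_l$ take values in $Y_{l,N-i-1}$ and lie in the range of $P_l$. If $i=0$, set $\mu_l=0$ on $[-\delta,0)$. Put
\[
g_l(t)=a_l(i\theta+\delta)-\int_t^{i\theta+\delta}\mu_l\,\dif s,\qquad|t-i\theta|\le\delta .
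\]
Then $g_l(t)$ is $\sF_{i\theta+\delta}$-measurable, and $\mE_tg_l(t)=a_l(t)$ on $W_i$.

The window $W_{i+1}$ starts after $i\theta+\delta$. So we may apply Step 1 on it with initial value $g_l(i\theta-\delta)$, drift $\mu_l(\cdot-\theta)$ and $\gamma_l=0$. The difference $y_l(t+\theta)-g_l(t)$ is then a stochastic integral over part of $W_{i+1}$. Hence
\begin{equation}\label{match}
\mE_ty_l(t+\theta)=a_l(t),\qquad t\in W_i .
\end{equation}
On $W_{i+1}$ define $a_l=A_{l,N-i-1}y_l$, and continue. On the last window, $a_l$ takes values in $Y_{l,0}=\{0\}$.

\emph{Step 4: joining the windows.} Let $\varphi$ be smooth and $\theta$-periodic, equal to $1$ on $[-\delta/2,\delta/2]$, and supported in $(-\delta,\delta)+\theta\mathbb Z$. Replace $(y,z)$ by $(\varphi y,\varphi z)$ on the windows, and by zero elsewhere. The result is an It\^o process on $[0,T]$ with square integrable drift, together with its diffusion. It defines an element $p$ of the range of $\Lambda^*$ that satisfies (a).

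By \eqref{match} and periodicity, $\Theta_lp=\varphi\cdot(y_l,a_l,z_l)\in V_{l,N-i}$ on $W_i$, and $\Theta_lp=0$ off the windows. Since $V_{l,N-i}\subset V_{l,N}$, this proves (b). On $(\delta/4,\delta/2)$, the process $E\Theta_kp$ is an It\^o process with drift $\xi Ev$. This proves (c).
\end{proof}

\begin{lem}\label{ill}
Let $\cN$ be a bounded monotone linear operator on $\cU$. Suppose that $p^*=\Lambda^*q^*$ satisfies $\ip{\cN p^*}{p^*}=0$ and $\cN p^*\ne0$. Then there is a skew-adjoint operator $F$ of rank two on $\cX$ with the following property. The system with $\cB=-\cN p$ and $\cG=FX$ has infinitely many solutions for zero data, and no solution for some other data.
\end{lem}

\begin{proof}
Put $u^*=-\cN p^*$ and $X^*=\Lambda u^*\ne0$. Then $\ip{X^*}{q^*}=\ip{u^*}{p^*}=0$. The operator
\[
FX=\|X^*\|^{-2}\big(\ip{X}{X^*}q^*-\ip{X}{q^*}X^*\big)
\]
is skew-adjoint and satisfies $FX^*=q^*$. So every multiple of $(u^*,q^*)$ is a solution for zero data.

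If $(u,q)$ were a solution for the data $(0,X^*)$, then so would be $(u,q)+\lambda(u^*,q^*)$ for every real $\lambda$. Comparing it with the zero solution in \eqref{energy} would give $0\le-\ip{X^*}{X+\lambda X^*}$ for all $\lambda$. This is impossible.
\end{proof}

\subsection{The main theorem}

\begin{thm}\label{main}
Fix $T,\theta>0$ and two families $R,S$. The following are equivalent.
\begin{itemize}
\item[(a)] The rank condition, Assumption 3, holds.
\item[(b)] Every system \eqref{Pi} that satisfies Assumptions 1 and 2, for some $L$ and $\varpi$, is well posed.
\end{itemize}
If (a) holds, the constant in \eqref{est} depends only on $T,\theta,R,S,L$ and $\varpi$. If (a) fails, some linear system satisfying Assumptions 1 and 2 has infinitely many solutions for zero data and no solution for some other data.
\end{thm}

\begin{proof}
Lemmas \ref{prior} and \ref{cont} show that (a) implies (b), with the stated constant.

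Suppose that (a) fails. If $S_kv\neq0$ for some $v\in V_{k,N}$, apply Lemma \ref{real} with this $v$ and $v_0=0$. Otherwise, apply it with $v=0$ and some $v_0\in Y_{\km,N}\cap\ker R_0$ such that $S_0v_0\ne0$. In both cases we obtain $p^*$ with $|p^*|_{R,T}=0$ and $|p^*|_{S,t_0}>0$.

Define the bounded linear operators
\[
\mathbf Rp=\big(R_0y_0,(R_k\Theta_kp)_k\big),\qquad
\mathbf Sp=\big(S_0y_0,(1_{[0,t_0]}S_k\Theta_kp)_k\big).
\]
Put $g_1=\mathbf S^*\mathbf Sp^*$ and $g_2=(0,1_{(t_0,T]}c,0)$, where $c\in\mR^n$ is nonzero. Let
\[
\cN p=\mathbf R^*\mathbf Rp+\ip{g_2}{p}(g_2-g_1)+\ip{g_1}{p}g_2 .
\]
Then $\ip{\cN p}{p}=|p|_{R,T}^2+\ip{g_2}{p}^2$. Since $p^*$ vanishes after $t_0$, we have $\ip{g_2}{p^*}=0$. Hence $\ip{\cN p^*}{p^*}=0$ and $\cN p^*=|p^*|_{S,t_0}^2\,g_2\ne0$. Take $F$ from Lemma \ref{ill}.

It remains to check the assumptions for $\cB=-\cN p$ and $\cG=FX$. Assumption 1 is clear. Since $F$ is skew-adjoint, $\cD=\ip{\cN\hat p}{\hat p}$, which gives Assumption 2(i). The first two terms of $\cN\hat p$ have squared norm at most $C\cD$. The third is a pure drift that vanishes on $[0,t_0]$ and has norm at most $C|\hat p|_{S,t_0}$. This gives Assumption 2(ii), and 2(iii) with $\varpi=0$.
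\end{proof}

The spaces in Assumption 3 increase with $N$ and are constant for $N\ge3n+1$. So (a) holds either for all $T$, or exactly for $T\le j\theta$ with an integer $0\le j\le3n$.

\begin{cor}\label{cy}
Suppose that a Lipschitz system \eqref{pi} satisfies \eqref{term}, and that $\cD\ge c\,\mE\int_0^T|\hat y|^2\dif t$ for some $c>0$. Then it is well posed, whatever its Lipschitz constants.
\end{cor}

\begin{proof}
Take $R_0=0$ and $R_k(y,a,z)=y$. All the spaces $Y_{k,j}$ and $V_{k,j}$ are then zero, so $S$ may consist of identity matrices. Apply Lemma \ref{lpi} and Theorem \ref{main}.
\end{proof}

We next recover Wu's theorem. We read Assumption 1 of \cite{Wu} as it is used there: the increments of the adjoint functions are squared in its monotonicity inequalities, and $\ddot\Psi(\cdot,0)$ is square integrable. In that assumption, $\varepsilon$ is the Lipschitz constant of $b_i,\sigma_i,f_i$ in the nonlocal arguments. The constant $\epsilon$ is that of $\Psi_i,\Phi_i$ in the other component.

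\begin{cor}[{\cite[Theorem 4.3]{Wu}}]\label{cWu}
Under Assumption 1 of \cite{Wu}, with $\varepsilon,\epsilon$ small relative to the other constants, System \eqref{pi} has a unique solution. The domination and monotonicity inequalities for $b_i,\sigma_i,f_i$ are needed only between points with equal nonlocal arguments.
\end{cor}

\begin{proof}
Given $v'=(u',q')$, freeze the nonlocal arguments of $b_i,\sigma_i,f_i$, and the other-component arguments of $\Psi_i,\Phi_i$, at their values along $(\Lambda u',\Lambda^*q')$. For the frozen system, Wu's monotonicity conditions bound the squared increments of the adjoint functions by $C\cD$. His domination and Lipschitz conditions then give
\[
\|\hat\cB\|_t^2\le C\Big(\cD+\mE\int_0^t|\hat x|^2\dif s\Big).
\]
So Theorem \ref{main} applies with $R=S=0$, with a constant $K$ independent of $v'$, $\varepsilon$ and $\epsilon$. Let $v$ be the solution of the frozen system.

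Changing $v'$ by $\hat v'$ amounts to changing the data by at most $C(\varepsilon+\epsilon)\|\hat v'\|$. By \eqref{est}, the map $v'\mapsto v$ is a contraction when $CK(\varepsilon+\epsilon)<1$. Its fixed points are exactly the solutions of \eqref{pi}.
\end{proof}

\begin{rem}
It matters that Assumption 2(i) is an integrated inequality. Suppose that $\aleph=(f,b,\sigma)$ satisfies $\ip{\aleph(U,W)-\aleph(\bar U,\bar W)}{W-\bar W}\le0$ for all nonlocal arguments $U,\bar U$ and all local arguments $W,\bar W$. Take $\bar W=W-sv$, divide by $s$, and let $s\downarrow0$. Since $v$ is arbitrary, $\aleph$ does not depend on $U$.
\end{rem}

\begin{exa}\label{e1}
Let $d=1$ and $n\ge2$. Let $J\ne0$ be skew-symmetric, let $\gamma\in\mR$, and let $\nu:\mR^n\to\mR^n$ be monotone and Lipschitz. With $\eta=0$, consider
\begin{align*}
\dif x&=\big[-y-\nu(y)-\gamma z^0+\gamma x(t-\theta)+\gamma\Eo x\big]\dif t+\gamma y\,\dif B^0+(T-t)Jz\,\dif B,\\
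\dif y&=-\big[Jx+\gamma\mE_ty(t+\theta)+\gamma\Eo y\big]\dif t+z\,\dif B,\\
x(0)&=Jy(0),\qquad x(t)=-\gamma\mE y(t+\theta)\ \ (t<0),\qquad y(T)=Jx(T).
\end{align*}
The skew terms vanish in \eqref{diss} and the cross terms cancel, leaving
\[
\cD=\|\hat y\|^2+\ip{\hat\nu}{\hat y}+\gamma^2\int_0^{\theta\wedge T}|\mE\hat y|^2\dif t .
\]
Condition \eqref{term} holds with $\varpi_0(h)=h^2|J|^2$. By Corollary \ref{cy}, the system is well posed for all $\gamma,J,\theta$ and $T$. Varying only $z$ shows that \eqref{dom} fails. Varying only $x(T)$ shows that its mirror image fails. By density, both inequalities also fail along It\^o processes.
\end{exa}

\begin{exa}
Let $J$ be a nilpotent Jordan block of size $n$, and let $1\le j<n$. Take $R_0=S_0=0$ and
\[
R_k(y,a,z)=Jy-a,\qquad S_k(y,a,z)=J^jz\qquad(k\in\cK).
\]
Then $Y_{k,N}=\ker J^N$. So all systems in this class are well posed if and only if $T\le j\theta$. Here $z$ does not appear in $R$ at all.
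\end{exa}

\subsection{Forward couplings with constant matrices}

Theorem \ref{main} concerns a whole class of forward equations. We now fix the forward coupling, and show that the rank condition and the terminal condition are both needed for it.

Let $M_0$ on $\mR^n$ and $M_k$ on $\mV$, $k\in\cK$, be monotone matrices, not necessarily symmetric. Write $(m_y,m_a,m_z)=\sum_kM_k\Theta_kp$, and define
\begin{equation}\label{N}
\cN p=\big(M_0y_0,\ m_y(t)+1_{\{t\ge\theta\}}m_a(t-\theta),\ m_z(t)\big).
\end{equation}
Then $\ip{\cN p}{p}=\ip{M_0y_0}{y_0}+\sum_k\mE\int_0^T\ip{M_k\Theta_kp}{\Theta_kp}\dif t$. Let $M_k^{zz}$ be the $(z,z)$ block of $M_k$.

Call a linear map $A:\cX\to\cU$ \emph{causal} if $\|AX\|_t^2\le C\mE\int_0^t|x|^2\dif s$ for all $t$. Terms in $x$, $\mE x$, $\Eo x$ and $x(t-\theta)1_{\{t\ge\theta\}}$ with bounded coefficients are causal. By duality, $A^*p$ has zero terminal component, and its norm on $[t,T]$ is at most $\|A\|$ times that of $(y,z)$ on $[t,T]$.

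\begin{thm}\label{lin}
Consider the following two conditions:
\begin{itemize}
\item[(R1)] Assumption 3 holds with $R_k=M_k+M_k^\top$ and $S_k=M_k$, for $k\in\cK\cup\{0\}$;
\item[(R2)] $\ker\big(M_k^{zz}+(M_k^{zz})^\top\big)\subset\ker M_k^{zz}$ for each $k\in\cK$.
\end{itemize}
If both hold, the system with
\[
\cB=AX-\cN p,\qquad\cG=A^*p+F(X)
\]
is well posed for every causal $A$ and every monotone Lipschitz $F:\cX\to\cX$. If $T>\theta$ and either condition fails, it is not well posed for $A=0$ and some bounded skew-adjoint $F$.
\end{thm}

\begin{proof}
\emph{Step 1: sufficiency.} Assumption 1 follows from the property of $A^*$ noted above. The terms in $A$ cancel in $\cD$, so $\cD\ge\ip{\cN\hat p}{\hat p}$. Since $|R_kv|^2\le C\ip{M_kv}{v}$, Assumption 2(i) holds. Assumption 2(ii) follows from \eqref{N}.

The map $v\mapsto\ip{M_kv}{v}^{1/2}$ is a seminorm. So (R2) gives, for $v=(y,0,z)$,
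\[
|M_k^{zz}z|^2\le C\ip{M_k^{zz}z}{z}\le C\big(\ip{M_kv}{v}+|y|^2\big).
\]
For $h<\theta$, the anticipated entry of $\Theta\hat p$ vanishes on $(T-h,T]$. Hence
\[
\mE\int_{T-h}^T|\hat\sigma|^2\dif t\le C\big(\cD+\|\hat x\|^2+h\|\hat q\|^2\big).
\]
For $h\ge\theta$, use the Lipschitz bound. Thus Assumption 2(iii) holds, and Theorem \ref{main} applies.

\emph{Step 2: failure of (R1).} Every $p$ from Lemma \ref{real} with $v_0\in\ker R_0$ satisfies $\ip{\cN p}{p}=0$. By Lemma \ref{ill}, it suffices to find one with $\cN p\ne0$.

If $M_0v_0\ne0$ for some $v_0\in Y_{\km,N}\cap\ker R_0$, use this $v_0$. Otherwise take $v_0=0$. If the $y$ or $z$ entry of $M_kv$ is nonzero for some $k$ and $v\in V_{k,N}$, then $\cN p\ne0$ on $(0,\delta)$ by Lemma \ref{real}(c).

In the remaining case, $m_y\equiv0$ by Lemma \ref{real}(b), and some choice of $k$ and $v$ gives $m_a\ne0$ on $(0,\delta)$. Then $\cN p\ne0$ on $(\theta,\theta+\delta)$. This interval lies in $(0,T)$ because $N\ge2$.

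\emph{Step 3: failure of (R2).} There are $k$ and $w\in\mR^{n\times2d}$ such that $w'=M_k^{zz}w$ is nonzero and orthogonal to $w$. Take an $\sF_{T/2}$-measurable scalar $\xi$ in the range of $P_k$ with $\mE\xi^2=1$. For $\phi\in L^2(T/2,T)$, put
\[
U\phi=\xi\int_{T/2}^T\phi\,w\,\dif B,\qquad U'\phi=\xi\int_{T/2}^T\phi\,w'\,\dif B .
\]
By the It\^o isometry, $U^*U'=0$ and $(U')^*U'=|w'|^2I$. Define the skew-adjoint operator
\[
F(x,x_T)=\big(0,\ |w'|^{-2}(U'U^*-U(U')^*)x_T\big).
\]
It maps $(x,-U'\phi)$ to $(0,U\phi)$.

For $h<\min\{\theta,T/2\}$, let $\phi_h=h^{-1/2}1_{(T-h,T]}$, $q_h=(0,U\phi_h)$, $p_h=\Lambda^*q_h$ and $u_h=-\cN p_h$. For $p_h$ we have $z=\xi\phi_hw$ and $\|y\|\le\sqrt h|w|$. The process $y$ is a martingale that vanishes up to time $T-h$, so the anticipated entry of $\Theta p_h$ is zero.

Thus $u_h$ is supported in $(T-h,T]$ and its drift is bounded in $L^2$. Its diffusion is $-\xi\phi_hw'+O(\sqrt h)$ in $L^2$. So the terminal value of $\Lambda u_h$ is $-U'\phi_h+O(\sqrt h)$. Hence $(u_h,q_h)$ solves the system with $e=0$ and $r=q_h-F\Lambda u_h=O(\sqrt h)$. Since $\|q_h\|=|w|$, estimate \eqref{est} fails.
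\end{proof}

\begin{exa}\label{e2}
Let $n=d=1$, $T>\theta$ and $\iota\in\{0,1\}$. Consider the forward coupling
\[
\dif x=-\big(\Eo y+\mE z^\iota\big)\dif t+\mE y\,\dif B^\iota .
\]
Here $M_0=M_\ki=0$, and $\ip{M_kv}{v}=y^2$ for $k=\km,\kc$. All blocks $M_k^{zz}$ vanish. The recursion gives $Y_{\km,N}=Y_{\kc,N}=\{0\}$, $Y_{\ki,N}=\mR$ and
\[
V_{\km,N}=V_{\kc,N}=\{y=a=z^0=0\}.
\]
On this space, $M_\kc v=0$ and $M_\km v=(z^\iota,0,0)$. So the system is well posed for all $A$ and $F$ when $B^\iota$ is the common noise. It is ill posed for some $F$ when $B^\iota$ is the idiosyncratic noise.
\end{exa}

\section{Application to linear-convex problems and input constraints}\label{s5}

This section uses only the case $S=0$ and standard convex duality. Let $\mathcal V$ be a Hilbert space of controls. Let $A$ be causal, let $\cH:\mathcal V\to\cU$ be bounded and linear, and let $e\in\cU$. By Picard iteration, the state equation
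\begin{equation}\label{state}
X=\Lambda(AX+\cH v+e)
\end{equation}
has a unique solution $X^v$. We minimize $J(v)=\phi(v)+\Gamma(X^v)$. Here $\Gamma:\cX\to\mR$ is convex with Lipschitz gradient. The function $\phi:\mathcal V\to(-\infty,\infty]$ is proper, lower semicontinuous and uniformly convex with parameter $\delta>0$. Let $\chi(\zeta)$ be the unique minimizer of $\phi+\ip{\zeta}{\cdot}$.

\begin{thm}\label{LC}
The Hamiltonian system
\[
\cB=AX+\cH\chi(\cH^*p),\qquad\cG=A^*p+\nabla\Gamma(X)
\]
is well posed. Its solution for the data $(e,0)$ gives the unique optimal control $v^*=\chi(\cH^*p)$.
\end{thm}

\begin{proof}
We have $-\zeta\in\partial\phi(\chi(\zeta))$, so uniform convexity gives $-\ip{\hat\chi}{\hat\zeta}\ge\delta\|\hat\chi\|^2$. Hence $\chi$ is Lipschitz and $\cD\ge\delta\|\hat\chi\|^2$. Theorem \ref{main} applies with $R=S=0$.

Let $X=X^{v^*}$. For any $v$, the relation $q=A^*p+\nabla\Gamma(X)$ gives
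\begin{equation}\label{dual}
\ip{\nabla\Gamma(X)}{X^v-X}=\ip{q}{X^v-X}-\ip{p}{A(X^v-X)}=\ip{\cH^*p}{v-v^*}.
\end{equation}
Adding the convexity inequalities for $\phi$ and $\Gamma$, we obtain $J(v)-J(v^*)\ge\frac\delta2\|v-v^*\|^2$.
\end{proof}

For $T\ge\theta$, Problems (LC) and (LQ-IC) of \cite{Wu} have this form. In the notation of that paper, $v=(\xi_i,\kappa_i,u_i)_{i=1,2}$ collects the initial values, initial paths and running controls. The function $\phi$ collects their costs, and for (LQ-IC) also the convex indicator of the admissible set, assumed nonempty. The delayed state cost supplies uniform convexity in $\kappa_i$. In (LC), uniform convexity in $(\xi_1,\xi_2)$ holds for every positive $\tau\ne1$. Thus none of $\tau$, $\bar F_i$, $\tilde F_i$, $\ddot F_i$ or the Lipschitz constants of $\nabla g_{2i}$ has to be small.

\section{Application to games with degenerate control weights}\label{s6}

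Two players choose the components of $v=(v_1,v_2)\in L^2_\mF(\mR^{k_1}\times\mR^{k_2})$, with $v=0$ before time $0$. The state solves \eqref{state} with
\[
\cH v=\big(0,\ Hv+\bar H\mE v+\ddot H\Eo v+\tilde Hv(t-\theta),\ Dv\big).
\]
The matrices are constant, and $D$ is a constant linear map into $\mR^{n\times2d}$. With $\Gamma$ as in Section \ref{s5}, player $i$ minimizes
\[
J_i(v)=\Gamma(X^v)+\mE\int_0^T\Big(\tfrac12\ip{Q_{ii}v_i}{v_i}+\ip{Q_{ij}v_j}{v_i}\Big)\dif t,\qquad j\ne i .
\]
We assume that each $Q_{ii}$ is symmetric and that the block matrix $Q=(Q_{ij})$ is monotone and invertible. The weights $Q_{ii}$ may be singular.

We have $\cH^*p=\sum_kC_k\Theta_kp$, where
\[
C_k(y,a,z)=H_k^\top y+\tilde H^\top a+D^\top z,\qquad
H_\ki=H,\quad H_\kc=H+\ddot H,\quad H_\km=H+\ddot H+\bar H .
\]

\begin{thm}\label{game}
Suppose that $M_0=0$ and $M_k=C_k^\top Q^{-1}C_k$ satisfy (R1) and (R2). Then the game has exactly one open-loop Nash equilibrium. It is $v^*=-Q^{-1}\cH^*p$, where $p$ comes from the system of Theorem \ref{lin} with $F=\nabla\Gamma$ and data $(e,0)$.
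\end{thm}

\begin{proof}
For each $v$, the state equation and the adjoint equation $q=A^*p+\nabla\Gamma(X)$ have a unique solution, by Theorem \ref{lin} with $\cN=0$. The computation \eqref{dual} shows that $\cH^*p$ is the gradient of $v\mapsto\Gamma(X^v)$.

Since $Q$ is monotone, $Q_{ii}\ge0$, and $J_i$ is convex in $v_i$. So $v$ is an equilibrium if and only if $Qv+\cH^*p=0$. The matrix $Q^{-1}$ is monotone, and $\cH Q^{-1}\cH^*$ is the operator \eqref{N}. Equilibria therefore correspond one to one to solutions of the system in Theorem \ref{lin}.
\end{proof}

\begin{exa}
Let $n=d=k_1=k_2=1$ and $\tau\in\mR$. Let the controls contribute
\[
\big(v_2(t)+\tau v_2(t-\theta)\big)\dif t+v_1(t)\,\dif B^0
\]
to $\dif x$. Let the running control costs be $\frac12v_1^2+v_1v_2$ and $-v_1v_2$. The second player pays no quadratic penalty.

Here $Q=\left(\begin{smallmatrix}1&1\\-1&0\end{smallmatrix}\right)$ and $C_k(y,a,z)=(z^0,y+\tau a)$. So $M_k^{zz}=0$, and the quadratic form of $M_k$ is $(y+\tau a)^2$. By induction, all $Y_{k,j}$ and $V_{k,j}$ are zero. For all $\tau,\theta$ and $T$, Theorem \ref{game} gives the unique equilibrium
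\[
v_1^*=y+\tau1_{\{t\le T-\theta\}}\mE_ty(t+\theta),\qquad v_2^*=-v_1^*-z^0 .
\]
The equilibrium drift depends on $z^0$, but the dissipation does not. So \eqref{dom} fails for this Hamiltonian system.
\end{exa}

\section{Appendix}

We collect three standard facts used above.

\begin{lem}\label{A1}
We have $\Eo\mE_t=\mE_t\Eo=\mE[\,\cdot\,|\sF_t^0]$. For square integrable progressive $\zeta$,
\[
\Eo\int_0^t\zeta\,\dif B^0=\int_0^t\Eo\zeta\,\dif B^0,\qquad\Eo\int_0^t\zeta\,\dif B^1=0 .
\]
Consequently, if $\dif y=\beta\,\dif t+z\,\dif B$, then $y_k=P_ky$, $z_k=P_kz$ and $\beta_k=P_k\beta$ satisfy \eqref{block}.
\end{lem}

\begin{proof}
By independence, the first identity holds on products of a function of $B^0$ and a function of $B^1$. Such products span a dense subspace of $L^2$. The integral formulas hold for step processes and extend by the It\^o isometry.
\end{proof}

\begin{lem}\label{A2}
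If $\dif Y=\beta\,\dif t+\zeta\,\dif B$ on $[s,T]$ with square integrable data, then
\[
(T-s)\mE|Y(s)|^2+\mE\int_s^T(T-t)|\zeta|^2\dif t\le\|Y\|^2+2T\|Y\|\|\beta\|,
\]
where the norms are those of $L^2((s,T)\times\Omega)$.
\end{lem}

\begin{proof}
Apply It\^o's formula to $(T-t)|Y(t)|^2$ and use the Cauchy--Schwarz inequality.
\end{proof}

The last lemma is the usual weighted estimate for anticipated backward equations; compare \cite{PY}.

\begin{lem}\label{A3}
Under Assumption 1(ii), any two solutions of \eqref{Pi} satisfy $\|\hat q\|\le C(\|\hat X\|+\|\hat r\|)$, where $C$ depends only on $L$ and $T$.
\end{lem}

\begin{proof}
Let $\beta=8L+2$ and $I=\mE\int_0^Te^{\beta t}(|\hat y|^2+|\hat z|^2)\dif t$. It\^o's formula for $e^{\beta t}|\hat y|^2$ gives
\[
I\le e^{\beta T}\mE|\hat q_T|^2+\frac2\beta\,\mE\int_0^Te^{\beta t}|\hat q_f|^2\dif t .
\]
Assumption 1(ii) at $t=T$ gives $\mE|\hat\Phi|^2\le L\|\hat X\|^2$. Integrating the same assumption against $\delta_0(\dif t)+\beta e^{\beta t}\dif t$, where $\delta_0$ is the unit mass at $0$, gives
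\[
\mE\int_0^Te^{\beta t}|\hat f|^2\dif t\le L\big(e^{\beta T}\|\hat X\|^2+I\big).
\]
Since $\hat q=(-\hat f,\hat\Phi)+\hat r$ and $4L/\beta\le\frac12$, we get $I\le C(\|\hat X\|^2+\|\hat r\|^2)$. The bound on $\hat q$ follows.
\end{proof}

\end{document}
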